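\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gr}{Gr\"obner}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Kone}{\mathrm{K}_1}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{Spec}

\title{Completeness of Datasets for Transformer-Based\\ \gr\ Basis Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

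\begin{document}
\maketitle

\begin{abstract}
Training data for Transformers that compute \gr\ bases are produced backwards: a basis $G$ of $n$ polynomials is turned into a system of $m$ polynomials by elementary row operations. Kambe, Maeda, and Vaccon \cite{KMV25} showed that the resulting systems are Zariski dense among the generating systems of $I=\langle G\rangle$, provided that the field is Hilbertian, $m\ge 2n\ge 3$, and an irreducibility heuristic holds. In this paper, we prove that \emph{every} generating system is obtained, over any field and with no heuristic, once $m\ge\max(3,n+d+1)$, where $d$ is the dimension of $I$. This bound is sharp. Moreover, for $m\ge d+3$ we prove that generating systems are classified up to row additions by their images in $I/I^2$. This settles the density problem for zero-dimensional ideals for all $m\ge\max(3,n)$. Finally, we show that density can fail over $\mathbb{Q}$ for $n=2$ and arbitrarily large $m$, so that a condition on $m$ and $n$ such as $m\ge 2n$ does not suffice.
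\end{abstract}

\section{Introduction}\label{sec:introduction}

Since the experiments of Lample and Charton on symbolic integration \cite{LC19}, Transformers have been trained on many problems of symbolic mathematics. When a problem is expensive to solve, the training pairs are usually built in reverse: one samples an answer and then manufactures a question for it. The model sees only the questions that this procedure can manufacture, so it matters which questions those are.

For \gr\ bases, such a procedure was introduced by Kera, Ishihara, Kambe, Vaccon, and Yokoyama \cite{KIKVY24}. They sample a \gr\ basis $G$ in shape position and multiply it by triangular and permutation matrices, which do not change the ideal. Kambe, Maeda, and Vaccon \cite{KMV25} allowed arbitrary products of elementary matrices and arbitrary tuples $G$, and asked whether the outputs are Zariski dense among all generating systems of the given length. Using Hilbert's irreducibility theorem, they obtained a positive answer for systems at least twice as long as $G$, conditionally on the irreducibility of an auxiliary algebraic set. Later, Kera, Pelleriti, Ishihara, Zimmer, and Pokutta \cite[Theorem 4.5]{KPIZP25} studied a different sampler for zero-dimensional ideals, which multiplies $G$ by a generic matrix with more rows than there are variables. Their theorem concerns the correctness of that sampler, and does not describe what elementary matrices can reach.

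In this paper, we replace conditional density by an unconditional equality; see Theorem \ref{thm:main}. The reason behind it is that, in a range depending only on the dimension of the ideal $I$, two generating systems differ by row additions as soon as they do so modulo $I^2$. A question about polynomials on the whole affine space thus becomes one about a module on the solution set. For finitely many solutions it reduces to a single determinant, and we obtain a sampler for shape position bases that misses no system of three or more polynomials. We also give examples that limit how far these statements can be extended.

\section{Problems and main results}\label{sec:problems}

\subsection{A problem concerning the coverage of datasets}

Let $R=K[x_1,\ldots,x_r]$ be a polynomial ring over a field $K$. Fix $G=(g_1,\ldots,g_n)^T\in R^n$ and $m\ge n$, and put
\[ I:=\langle G\rangle,\qquad d:=\dim R/I,\qquad G^+:=(g_1,\ldots,g_n,0,\ldots,0)^T\in R^m. \]
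We assume $0\ne I\ne R$. (The case $I=0$ is trivial, and for $I=R$ and $m\ge3$ the equality $\cF_0=\cF$ below follows from Theorem \ref{thm:QS}.) For a ring $S$, let $\EL_m(S)$ be the group generated by the row addition matrices of size $m$. The elementary matrices of \cite{KMV25} also include permutations and scalings by $K^\times$, and they generate a group denoted by $\mathbb{E}(m)$. The algorithm of \cite{KMV25} returns $UG^+$ for a random $U\in\mathbb{E}(m)$. Hence the two sets to be compared are
\[ \cF:=\{F\in R^m\mid \langle F\rangle=I\},\qquad \cF_0:=\mathbb{E}(m)\,G^+\subset\cF. \]
Let $R_{\le D}$ be the space of polynomials of degree at most $D$. A subset of $R^m$ is \textit{closed} if its intersection with each $R_{\le D}^m$ is Zariski closed, and $\cF$ carries the induced topology. For the algorithm just described, \cite[Problem 2.1]{KMV25} amounts to the first of the following questions.

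\begin{problem}\label{prob}
When is $\cF_0$ dense in $\cF$? When is it equal to $\cF$? If it is not, which systems are missed?
\end{problem}

Let us recall the known answer. Let $\mathcal{X}_{\le D}$ be the set of $(B,A)\in R_{\le D}^{n\times m}\times R_{\le D}^{m\times n}$ such that $BAG=G$ and $B_1A_1\in R_{\le D}^{n\times n}$, where $B_1$ consists of the first $n$ columns of $B$ and $A_1$ of the first $n$ rows of $A$. Put $\tilde{\cF}_{\le D}:=\{AG\mid (B,A)\in\mathcal{X}_{\le D}\}$. The main theorem of \cite{KMV25} states that $\cF_0\cap\tilde{\cF}_{\le D}$ is dense in $\tilde{\cF}_{\le D}$ if $K$ is Hilbertian, $m\ge2n\ge3$, and $\mathcal{X}_{\le D}$ is irreducible. The last condition is the heuristic. Assuming it for all large $D$, the authors deduce that $\cF_0$ is dense in $\cF$. We will see in Proposition \ref{prop:heuristic} that it fails for every $D\ge1$ when $m\geq 2n$, so a different method is needed.

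\subsection{Main results}

We write $\sr(S)$ for the stable rank of a ring $S$, which is recalled in Section \ref{sec:patching}.

\begin{theorem}[Corollary \ref{cor:main}]\label{thm:main}
Let $K$ be any field and $m\ge3$. If $m\ge n+\sr(R/I)$, then
\[ \cF_0=\cF. \]
In particular, this equality holds in each of the following cases:
\begin{enumerate}
\item $m\ge n+d+1$;
\item $K$ is algebraic over a finite field and $m\ge n+\max(2,d)$.
\end{enumerate}
\end{theorem}

In the setting $r=n$ of \cite[Section 2.1]{KMV25}, we have $d\le n-1$, so the first case contains the whole range $m\ge2n\ge 3$. For shape position bases it reads $m\ge n+1$.

The second result also applies when $\cF_0\neq\cF$. For a module $M$, let $\Gen_m(M)\subset M^m$ be the set of columns whose entries generate $M$.

\begin{theorem}[Propositions \ref{prop:injective} and \ref{prop:surjective}]\label{thm:classification}
Let $K$ be any field and $m\ge d+3$. Then reduction modulo $I^2$ induces a bijection of orbit sets
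\[ \cF/\EL_m(R)\ \longrightarrow\ \Gen_m(I/I^2)/\EL_m(R/I). \]
\end{theorem}

For example, if $G$ is a regular sequence and $m=n\ge d+3$, then $I/I^2$ is free of rank $n$, and by Theorem \ref{thm:stable} the orbits correspond to the elements of $\Kone(R/I)$.

For $d=0$ we obtain a full answer to Problem \ref{prob}. Let $\mathfrak{f}$ be the ideal generated by the entries of all syzygies of $G$. If $m=n$ and $F=AG\in\cF$, put $\Delta(F):=\det A\bmod\mathfrak{f}$.

\begin{theorem}\label{thm:zero}
Let $K$ be any field, $d=0$, and $m\ge3$. If $m>n$, then $\cF_0=\cF$. If $m=n$, then $\Delta$ induces a bijection
\[ \cF/\EL_n(R)\ \longrightarrow\ (R/\mathfrak{f})^\times, \]
and $\cF_0$ is the preimage of the image of $K^\times$. In this case $\cF_0$ is closed in $\cF$, and it is dense if and only if $K^\times\to(R/\mathfrak{f})^\times$ is surjective.
\end{theorem}

Recall that $G$ is in \textit{shape position} if $r=n$, $g_i-x_i\in K[x_n]$ for $i<n$, and $g_n\in K[x_n]$ is not constant. For such $G$, one extra step recovers all the missing systems.

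\begin{algorithm}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\caption{Sampling all generating systems of a shape position ideal}\label{alg}
\Input{$G\in R^n$ in shape position with $n\ge2$, and $m\ge\max(3,n)$.}
\Output{$F\in\cF$.}
\BlankLine
Choose $u\in K[x_n]$ coprime to $g_n$ with $\deg u<\deg g_n$;\;
Choose a finite product $U$ of row addition matrices of size $m$;\;
\Return $F=U\,(ug_1,g_2,\ldots,g_n,0,\ldots,0)^T$\;
\end{algorithm}

\begin{corollary}\label{cor:shape}
The set of possible outputs of Algorithm \ref{alg} is exactly $\cF$. On the other hand, if $G$ is in shape position, $m=n\ge3$, $\deg g_n\ge2$, and $K\ne\mathbb{F}_2$, then $\cF_0$ is not dense in $\cF$.
\end{corollary}

\begin{proof}
Since $u$ is invertible modulo $g_n$, every output generates $I$. If $m>n$, then $u=1$ already gives all of $\cF$ by Corollary \ref{cor:main}. Let $m=n$. As $G$ is a regular sequence, $\mathfrak{f}=I$ and $R/\mathfrak{f}=K[x_n]/\langle g_n\rangle$. The output has $\Delta(F)=u$, and $u$ runs through all units of this ring, so Theorem \ref{thm:zero} gives the first claim. It also gives the second, because a finite algebra of dimension at least two over $K\ne\mathbb{F}_2$ has a unit outside $K$.
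\end{proof}

The last result shows that the dimension has to enter the hypotheses.

\begin{theorem}[Propositions \ref{prop:sharp} and \ref{prop:notdense}]\label{thm:limits}
Let $K=\mathbb{Q}$ and $n\ge2$.
\begin{enumerate}
\item For every $d\ge0$ there are $r$ and $G\in R^n$ with $\dim R/I=d$ such that $\cF_0\ne\cF$ for $m=n+d$.
\item For every $m>n$ with $m-n$ even there are $r$ and $G\in R^n$, with $d=2(m-n)+1$, such that $\cF_0$ is not dense in $\cF$.
\end{enumerate}
\end{theorem}

In particular, for an arbitrary number of variables, the theorem of \cite{KMV25} becomes false if the heuristic is simply deleted.

The paper proceeds as follows. Section \ref{sec:patching} collects the stability theorems that we use and proves the main tool, Proposition \ref{prop:patching}, which turns row additions defined near the solution set into global ones. Section \ref{sec:complete} proves Theorems \ref{thm:main}, \ref{thm:classification}, and \ref{thm:zero}. Section \ref{sec:limits} proves Theorem \ref{thm:limits} and examines the heuristic.

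\begin{remark}\label{rem:earlier}
Orbits of generating tuples have a long history in commutative algebra. The classical stable range argument (Lemma \ref{lem:module}), applied to the $R$-module $I$, gives $\cF_0=\cF$ for $m\ge n+r+1$. The finer methods of Eisenbud--Evans \cite{EE73} and Warfield \cite{War79} work when $m$ exceeds the Forster--Swan number of the module, which for $I$ lies between $r+1$ and $\max(r+1,n+d)$. They lead to the same bound $n+d+1$ when $n>r-d$, but require $m\ge r+2$. What Theorem \ref{thm:main} adds to them is the sharp bound for complete intersections, which include all shape position ideals, and the replacement of $d+1$ by $\sr(R/I)$. The range of Theorem \ref{thm:classification} involves neither $r$ nor $n$. Its surjectivity part is due to Mohan Kumar \cite{MK78} and Mandal \cite{Man84}, and is reproved here only for completeness; the contribution is injectivity. The invariant $\Delta$ is used by Guyot \cite{Guy20} to classify generating tuples over elementary divisor rings and certain Pr\"ufer rings. As reported there, Murthy \cite{Mur03} studied transitivity for ideals generated by variables.
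\end{remark}

\begin{remark}
It is suggested in \cite[Remark 2.5]{KMV25} that the lower accuracy observed over finite fields might come from a lack of density. By Theorem \ref{thm:zero}, for shape position bases and $m\geq\max(3,n+1)$, the algorithm of \cite{KMV25} has full coverage over every field. Our results concern the set of possible outputs. They give no bound on the number or the degrees of the elementary factors, and say nothing about the distribution of the outputs. We also do not determine the exact threshold for density, as opposed to equality, in positive dimension.
\end{remark}

\section*{Notation and convention}

\begin{itemize}
\item Rings are commutative and tuples are columns. The identity matrix of size $k$ is $E_k$, and $e_1,e_2,\ldots$ are the standard basis vectors. A column is \textit{unimodular} if its entries generate the unit ideal.
\item For $F\in I^m$, we denote by $\overline{F}$ its image in $(I/I^2)^m$. The map $\EL_m(S)\to\EL_m(S/\mathfrak{a})$ is surjective for every ideal $\mathfrak{a}$, and we use this without comment.
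\item Subscripts such as $R_t$ and $R_{1+J}$ denote localizations. If $s,t\in R$ are non-zero and $s+t=1$, then $R_s\cap R_t=R$ in the field of fractions.
\item An element of $R$ is \textit{monic} if its leading coefficient with respect to $x_r$ lies in $K^\times$. By Nagata's change of variables, any non-zero polynomial becomes monic after a $K$-automorphism of $R$.
\item \textit{Prime avoidance} refers to the following form \cite[Theorem 124]{Kap74}: if the ideal $\langle f\rangle+\mathfrak{a}$ is contained in none of finitely many primes, then some element of $f+\mathfrak{a}$ lies in none of them.
\end{itemize}

\section{Elementary matrices and patching}\label{sec:patching}

\subsection{Stability theorems}

We rely on two groups of published results. The first concerns polynomial rings.

\begin{theorem}\label{thm:QS}
Let $m\ge3$.
\begin{enumerate}
\item \textup{(Quillen \cite{Qui76}, Suslin \cite{Sus76})} Finitely generated projective modules over a polynomial ring over a field are free.
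\item \textup{(Suslin \cite{Sus77})} $\SL_m(R)=\EL_m(R)$. Hence $\mathbb{E}(m)=\GL_m(R)$ and $\Kone(R)=K^\times$.
\item \textup{(Rao \cite{Rao85})} Let $S$ be a ring. If $v\in S[T]^m$ is unimodular and the leading coefficient of one of its entries is a unit, then $v\in\EL_m(S[T])e_1$.
\item \textup{(Mayer--Vietoris sequence, \cite[\S7]{Qui73})} If $s,t\in R$ and $s+t=1$, then the sequence $\Kone(R)\to\Kone(R_s)\oplus\Kone(R_t)\to\Kone(R_{st})$ is exact.
\end{enumerate}
\end{theorem}

The second concerns the \textit{stable rank} $\sr(S)$. This is the least $k\ge1$ such that, for every unimodular $(a_1,\ldots,a_{k+1})$, some $(a_1+c_1a_{k+1},\ldots,a_k+c_ka_{k+1})$ with $c_i\in S$ is unimodular.

\begin{theorem}[Bass \cite{Bas68}, Vaserstein \cite{Vas69,Vas71}]\label{thm:stable}
Let $S$ be a Noetherian ring.
\begin{enumerate}
\item $\sr(S)\le\dim S+1$. If $S$ is finitely generated over a field algebraic over a finite field, then $\sr(S)\le\max(2,\dim S)$ \textup{\cite[\S17]{VS76}}.
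\item $\sr(S/\mathfrak{a})\le\sr(S)$ for every ideal $\mathfrak{a}$, with equality if $\mathfrak{a}$ lies in the Jacobson radical.
\item If $k\ge\sr(S)+1$, then $\EL_k(S)$ is transitive on unimodular columns of length $k$, and $\GL_k(S)\to\Kone(S)$ is surjective with kernel $\EL_k(S)$.
\end{enumerate}
\end{theorem}

The following consequence is standard; compare \cite{War79} and \cite[Section 2.2]{Guy20}.

\begin{lemma}\label{lem:module}
Let $M$ be a module over a Noetherian ring $S$, generated by $v_1,\ldots,v_n$. If $m\ge n+\sr(S)$, then $\EL_m(S)$ is transitive on $\Gen_m(M)$.
\end{lemma}

\begin{proof}
We show by induction on $n$ that any generating column can be brought to $(v_1,\ldots,v_n,0,\ldots,0)^T$. The case $n=0$ is trivial. The induction hypothesis for $M/Sv_n$ brings the column to
\[ (v_1',\ldots,v_{n-1}',c_nv_n,\ldots,c_mv_n)^T,\qquad v_i'=v_i+c_iv_n,\quad c_1,\ldots,c_m\in S. \]
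The quotient of $M$ by $v_1',\ldots,v_{n-1}'$ is generated by $v_n$, so it is isomorphic to some $S/\mathfrak{a}$. The column $(c_n,\ldots,c_m)^T$ is unimodular over $S/\mathfrak{a}$, and its length is at least $\sr(S/\mathfrak{a})+1$. By Theorem \ref{thm:stable}, row additions bring the last $m-n+1$ entries to $v_n,0,\ldots,0$ modulo $v_1',\ldots,v_{n-1}'$. We remove the error terms using the first $n-1$ entries, and then subtract $c_iv_n$ from each $v_i'$.
\end{proof}

\subsection{The patching method}

\begin{definition}
For a domain $S$ and $v\in S^k$, put
\begin{align*}
\St_v(S)&:=\{U\in\GL_k(S)\mid Uv=v\},\\
\St_v^0(S)&:=\{\Theta(1)\mid \Theta(X)\in\St_v(S[X]),\ \Theta(0)=E_k\}.
\end{align*}
For $v=0$ we write $\GL_k^0(S)$ for $\St_v^0(S)$.
\end{definition}

These are groups, and $\EL_k(S)\subset\GL_k^0(S)$. A matrix $\Theta(X)$ as above has determinant $1$, since the units of $S[X]$ are constant. The next lemma is Quillen's splitting argument \cite{Qui76}, in which we keep track of the vector $v$.

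\begin{lemma}\label{lem:split}
Let $s,t\in R$ be non-zero with $s+t=1$, and let $v\in R^m$. Every element of $\St_v^0(R_{st})$ is a product $\alpha\beta$ with $\alpha\in\St_v(R_s)$, $\beta\in\St_v(R_t)$, $\det\beta=1$, and $\beta\equiv E_m\bmod sR_t$.
\end{lemma}

\begin{proof}
Let the element be $\Theta(1)$, and write $\Theta(X+Z)\Theta(X)^{-1}=E_m+Z\,M(X,Z)$. Choose $N\geq 1$ such that $(st)^{N-1}M$ has entries in $R[X,Z]$, and $a,b\in R$ with $as^N+bt^N=1$. Put
\begin{align*}
\beta&:=\Theta(as^N)=E_m+as^NM(0,as^N),\\
\alpha&:=\Theta(1)\beta^{-1}=E_m+bt^NM(as^N,bt^N).
\end{align*}
Then $\beta-E_m$ has entries in $sR_t$ and $\alpha$ has entries in $R_s$. Both matrices fix $v$ and have determinant $1$.
\end{proof}

We now come to the main tool. Gluing a projective module and trivializing it by the Quillen--Suslin theorem is the method used in \cite{MK78,Man84} to produce generators. Here we use it to compare two systems of generators. The comparison yields an obstruction matrix, which disappears only after the neighborhood of the solution set is shrunk. Shrinking changes the open cover, and hence the obstruction. We avoid this circularity by gluing once, over a polynomial ring that parameterizes all the smaller neighborhoods.

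\begin{proposition}\label{prop:patching}
Let $F,F'\in\cF$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $S=R$, and an entry of $F$ is zero;
\item[(b)] $S=K[x_1,\ldots,x_{r-1}]$, and an entry of $F$ is monic.
\end{enumerate}
Put $J:=I\cap S$ and assume $m\ge\sr(S/J)+2$. If $F'\in\EL_m(R_{1+J})F$, then $F'\in\EL_m(R)F$.
\end{proposition}

\begin{proof}
Note that $m\ge3$. Choose $t\in1+J$ and $U\in\EL_m(R_t)$ with $UF=F'$. We may assume that $t$ is not a unit. Let $a_1,\ldots,a_k$ generate $J$, let $Y=(Y_1,\ldots,Y_k)$ be new variables, and put
\[ \Lambda:=R[Y],\qquad \sigma(Y):=1-t\Bigl(1+\sum_{j}a_jY_j\Bigr)\in JS[Y]. \]
The elements $\sigma$ and $t$ are comaximal in $\Lambda$. Since $t$ is not a unit, $\sigma(y)\ne0$ for all $y\in S^k$. Since $\sigma\in I\Lambda$, both $F$ and $F'$ are unimodular over $\Lambda_\sigma$.

There is $P\in\GL_m(\Lambda_\sigma)$ with $Pe_1=F$. Indeed, in case (a), row additions turn the zero entry of $F$ into the unit $\sigma$. In case (b), Theorem \ref{thm:QS}(3) applies to $\Lambda_\sigma=S[Y]_\sigma[x_r]$.

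\smallskip
\textit{Step 1: the obstruction.}
The $\Lambda_\sigma$-module $Q:=\Lambda_\sigma^m/\Lambda_\sigma F'$ is projective of rank $m-1$. The first column of $UP\in\GL_m(\Lambda_{\sigma t})$ is $F'$, so its other columns give a basis $\mathcal{B}$ of $Q_t$. Glue $Q$ to the free $\Lambda_t$-module on $\mathcal{B}$ along $Q_t$. The result is a finitely generated projective $\Lambda$-module, which is free by Theorem \ref{thm:QS}(1). A basis of it restricts to a basis $\mathcal{B}'$ of $Q$ such that $\mathcal{B}=\mathcal{B}'\theta$ with $\theta=\theta(Y)\in\GL_{m-1}(\Lambda_t)$. Let $P'\in\GL_m(\Lambda_\sigma)$ have first column $F'$ and remaining columns lifting $\mathcal{B}'$. Then
\begin{equation}\label{eq:obstruction}
P'(Y)^{-1}\,U\,P(Y)=\begin{pmatrix}1&*\\0&\theta(Y)\end{pmatrix}\quad\text{in }\GL_m(\Lambda_{\sigma t}).
\end{equation}

\smallskip
\textit{Step 2: the obstruction vanishes on a smaller neighborhood.}
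Set $Y=0$ in \eqref{eq:obstruction}. As $U\in\EL_m(R_t)$, the matrices $\theta(0)$ over $R_t$ and $P'(0)^{-1}P(0)$ over $R_{1-t}$ have the same class in $\Kone(R_{(1-t)t})$. By Theorem \ref{thm:QS}(4), the class of $\theta(0)$ in $\Kone(R_t)$ comes from $\Kone(R)=K^\times$. After multiplying one vector of $\mathcal{B}'$, and the corresponding column of $P'$, by a constant, we may assume that this class is trivial.

Let $\theta_0\in\GL_{m-1}(S_t)$ be $\theta(0)$ in case (a), and $\theta(0)|_{x_r=0}$ in case (b). Its class in $\Kone(S_t)$ is trivial. The ideal $JS_{1+J}$ lies in the Jacobson radical of $S_{1+J}$, so $\sr(S_{1+J})=\sr(S/J)\le m-2$. Theorem \ref{thm:stable}(3) gives $\theta_0\in\EL_{m-1}(S_{1+J})$. Only finitely many denominators occur in a factorization of $\theta_0$. Hence there is $y\in S^k$ such that
\[ \theta_0\in\EL_{m-1}(S_{t'}),\qquad t':=t\Bigl(1+\sum_ja_jy_j\Bigr). \]
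In $\theta(Y)$, substitute $Xy$ for $Y$, and in case (b) also $Xx_r$ for $x_r$. The substitution fixes $t\in S$, so we obtain an invertible matrix over $R_t[X]$. Its values at $X=0$ and $X=1$ are $\theta_0$ and $\theta(y)$. Therefore $\theta(y)\in\GL_{m-1}^0(R_{t'})$.

\smallskip
\textit{Step 3: gluing.}
Put $s':=\sigma(y)=1-t'$ and set $Y=y$ in \eqref{eq:obstruction}. By Step 2, the right-hand side lies in $\St_{e_1}^0(R_{s't'})$. Conjugating by $P(y)$, we get
\[ P(y)P'(y)^{-1}U\in\St_F^0(R_{s't'}). \]
Write this matrix as $\alpha\beta$ according to Lemma \ref{lem:split}. Then
\[ V:=U\beta^{-1}=P'(y)P(y)^{-1}\alpha \]
has entries in $R_{t'}\cap R_{s'}=R$. Moreover $\det V=1$ and $VF=F'$. By Theorem \ref{thm:QS}(2), $V\in\EL_m(R)$.
\end{proof}

\section{Completeness of the outputs}\label{sec:complete}

\subsection{Equality of $\cF$ and $\cF_0$}

Case (a) of Proposition \ref{prop:patching} gives a criterion for a system to be an output.

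\begin{proposition}\label{prop:criterion}
Assume that $m>n$ and $m\ge\sr(R/I)+2$. If $F\in\cF$ and $\overline{F}\in\EL_m(R/I)\overline{G^+}$, then $F\in\EL_m(R)G^+$.
\end{proposition}

\begin{proof}
After row additions on $F$, we may assume $\overline{F}=\overline{G^+}$. Then $F=CG^+$ for a matrix $C\equiv E_m\bmod I$. Over $R_{1+I}$, the ideal $I$ lies in the Jacobson radical, so row additions reduce $C$ to a diagonal matrix with unit entries. Since $\diag(u,u^{-1})\in\EL_2$ for every unit $u$, we obtain
\[ C=U\diag(1,\ldots,1,\det C),\qquad U\in\EL_m(R_{1+I}). \]
The last entry of $G^+$ is zero, so $F=UG^+$. Now apply Proposition \ref{prop:patching}(a) to the pair $G^+,F$.
\end{proof}

\begin{corollary}[Theorem \ref{thm:main}]\label{cor:main}
If $m\ge3$ and $m\ge n+\sr(R/I)$, then $\cF=\EL_m(R)G^+=\cF_0$.
\end{corollary}

\begin{proof}
Let $F\in\cF$. If $n=1$, then $F=g_1v$ with $v$ unimodular. By Theorem \ref{thm:QS}(1), $v$ is the first column of an invertible matrix, and rescaling its last column puts that matrix in $\SL_m(R)=\EL_m(R)$.

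If $n\ge2$, then $m>n$ and $m\ge\sr(R/I)+2$. Lemma \ref{lem:module} for the $R/I$-module $I/I^2$ gives $\overline{F}\in\EL_m(R/I)\overline{G^+}$, and Proposition \ref{prop:criterion} applies.

The two special cases in Theorem \ref{thm:main} follow from Theorem \ref{thm:stable}(1).
\end{proof}

\subsection{Classification modulo $I^2$}

In this subsection we assume $m\ge d+3$. Theorem \ref{thm:classification} is unaffected by automorphisms of $R$, so we will be free to change variables. Suppose for the moment that $I$ contains a monic polynomial, and put
\[ S:=K[x_1,\ldots,x_{r-1}],\quad J:=I\cap S,\quad \Omega:=V(JR)\setminus V(I)\subset\spec R. \]
The extension $S/J\subset R/I$ is finite, so $\dim S/J=d$ and $\dim\Omega\le d+1$. For a finite family $\Sigma$ of polynomials, put $\Omega(\Sigma):=\Omega\cap V(\Sigma)$.

\begin{definition}
A family $\Sigma$ of $k$ polynomials is \textit{proper} if $\dim\Omega(\Sigma)\le d+1-k$. A negative bound means that $\Omega(\Sigma)$ is empty.
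\end{definition}

The empty family is proper. So is a single monic polynomial $h$, because $R/(JR+hR)$ is finite over $S/J$. A proper family $\Sigma$ stays proper if we add a polynomial that lies in none of the generic points of $\Omega(\Sigma)$. These points are finitely many primes, none of which contains $I$.

\begin{lemma}\label{lem:avoid}
Let $f\in R$, and let $\mathfrak{p}_1,\ldots,\mathfrak{p}_k$ be primes not containing $I$. Then some monic $h\in f+I^2$ lies in none of the $\mathfrak{p}_i$.
\end{lemma}

\begin{proof}
By prime avoidance, some $h_0\in f+I^2$ lies in none of them. Let $w$ be the product of a monic element of $I^2$ and of one monic element from each $\mathfrak{p}_i$ that contains one. For large $N$, the polynomial $h=h_0+x_r^Nw$ is monic. If $\mathfrak{p}_i$ contains a monic polynomial, then $h\equiv h_0\not\equiv0\bmod\mathfrak{p}_i$. Otherwise $h\notin\mathfrak{p}_i$ because $h$ is monic.
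\end{proof}

The next lemma allows us to change one entry of a system by an element of $I^2$. The $2\times2$ matrix in its proof is a familiar device for ideals with two generators; compare \cite{BS00,Guy20}.

\begin{lemma}\label{lem:one-entry}
Let $H=(a_1,\ldots,a_{m-2},b,c)^T$ and $H'=(a_1,\ldots,a_{m-2},b,c')^T$ be elements of $I^m$ with $\overline{H}=\overline{H'}\in\Gen_m(I/I^2)$. Assume that $a_1$ is monic and that the families $\mathbf{a}=(a_1,\ldots,a_{m-2})$ and $(\mathbf{a},b)$ are proper. Then $H'\in\EL_m(R_{1+J})H$.
\end{lemma}

\begin{proof}
Since $m\ge d+3$, the set $\Omega(\mathbf{a})$ is finite and $\Omega(\mathbf{a},b)$ is empty. Put $\Gamma:=R_{1+J}/\langle\mathbf{a}\rangle$ and $\mathfrak{b}:=I\Gamma$. The ring $\Gamma$ is finite over $S_{1+J}$, so all its maximal ideals contain $J$. Hence only finitely many maximal ideals $\mathfrak{m}_1,\ldots,\mathfrak{m}_l$ fail to contain $\mathfrak{b}$, and none of these contains $b$. At the other maximal ideals, Nakayama's lemma applies to $\mathfrak{b}=\langle b,c\rangle+\mathfrak{b}^2$, and likewise with $c'$. It follows that
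\[ \mathfrak{b}=\langle b,c\rangle=\langle b,c'\rangle\quad\text{in }\Gamma. \]
As $c'-c\in\mathfrak{b}^2$, we can write $c'-c=\lambda b+\mu c$ with $\lambda,\mu\in\mathfrak{b}$, and then $\mu=\xi b-\eta c'$ with $\xi,\eta\in\Gamma$. The matrix
\[ W=(w_{ij}):=\begin{pmatrix}1+\eta c&-\eta b\\ \lambda+\xi c&1-\eta c'\end{pmatrix} \]
satisfies $W(b,c)^T=(b,c')^T$ and $W\equiv E_2\bmod\mathfrak{b}$. Its determinant is $1+\eta(c-c'+\lambda b+\mu c)=1$.

The first column of $W$ is unimodular. By the Chinese remainder theorem, there is $\gamma\in\Gamma$ such that $w_{11}+\gamma w_{21}$ lies in none of the $\mathfrak{m}_i$. This element is congruent to $1$ modulo $\mathfrak{b}$, so it is a unit. A matrix in $\SL_2$ with a unit entry lies in $\EL_2$, and therefore $W\in\EL_2(\Gamma)$. Lift $W$ to $\EL_2(R_{1+J})$ and apply it to the last two entries of $H$. They become congruent to $b,c'$ modulo $\langle\mathbf{a}\rangle$, and adding multiples of the $a_i$ gives $H'$.
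\end{proof}

Permutation matrices normalize $\EL_m$, so the positions of the entries in Lemma \ref{lem:one-entry} are irrelevant.

\begin{proposition}\label{prop:injective}
If $F,F'\in\cF$ and $\overline{F'}\in\EL_m(R/I)\overline{F}$, then $F'\in\EL_m(R)F$.
\end{proposition}

\begin{proof}
We may assume $\overline{F}=\overline{F'}$. Write $F=(f_i)$ and $F'=(f_i')$. Row additions with coefficients in $I$ do not change $\overline{F}$. If $f_1=0$, we add to it the square of a non-zero entry, and we do the same for $F'$. We then change variables so that $f_1f_1'$ is monic. Now both $f_1$ and $f_1'$ are monic, and $S$, $J$, $\Omega$ are defined.

First, we arrange that $(f_1,\ldots,f_i)$ is proper for all $i\le m-1$. This holds for $i\le1$. Suppose that it holds for $i-1$, where $2\le i\le m-1$. A generic point of $\Omega(f_1,\ldots,f_{i-1})$ does not contain $I$, so it misses some $f_j$ with $j\ge i$. Thus it does not contain $\langle f_i\rangle+I\langle f_{i+1},\ldots,f_m\rangle$. By prime avoidance, adding a suitable element of $I\langle f_{i+1},\ldots,f_m\rangle$ to $f_i$ makes $(f_1,\ldots,f_i)$ proper. We treat $F'$ in the same way.

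Next, we use Lemma \ref{lem:avoid} to choose monic polynomials $h_j\in f_j+I^2$, successively for $j=1,\ldots,m$. We require $h_j$ to avoid the generic points of $\Omega(\Sigma)$ for every subfamily $\Sigma$ of $(F,F',h_1,\ldots,h_{j-1})$. Put $H:=(h_1,\ldots,h_m)^T$. Then an initial segment of $F$ or of $F'$ of length at most $m-1$, followed by any subfamily of $H$, is proper.

Consider the columns
\[ F^{(i)}:=(f_1,\ldots,f_i,h_{i+1},\ldots,h_m)^T\qquad(0\le i\le m), \]
which all reduce to $\overline{F}$. For $i\ge1$, the columns $F^{(i-1)}$ and $F^{(i)}$ share the $m-1$ entries $f_1,\ldots,f_{i-1},h_{i+1},\ldots,h_m$. Call these $a_1,\ldots,a_{m-2},b$, in this order. The families $\mathbf{a}$ and $(\mathbf{a},b)$ are proper, and $a_1$ is $f_1$ or $h_2$, hence monic. By Lemma \ref{lem:one-entry}, all the $F^{(i)}$ lie in one $\EL_m(R_{1+J})$-orbit. In particular, $F=F^{(m)}$ lies in the orbit of $H=F^{(0)}$, and by symmetry so does $F'$.

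Since $\sr(S/J)+2\le d+3\le m$, Proposition \ref{prop:patching}(b) completes the proof.
\end{proof}

\begin{proposition}[cf.\ \cite{MK78,Man84}]\label{prop:surjective}
Every element of $\Gen_m(I/I^2)$ equals $\overline{F}$ for some $F\in\cF$.
\end{proposition}

\begin{proof}
Change variables so that $I$ contains a monic polynomial. By Lemma \ref{lem:avoid}, the given element lifts to a proper family $H=(h_1,\ldots,h_m)^T$ of monic polynomials, and then $\Omega(H)=\emptyset$. Every maximal ideal of $R_{1+J}/\langle h_1\rangle$ contains $J$, so it either contains $I$ or misses some $h_j$. By Nakayama's lemma, $H$ generates $IR_{1+J}$. Hence it generates $IR_t$ for some $t\in1+J$.

If $t=1$, take $F=H$. Otherwise put $s:=1-t\in J$. Then $H$ is unimodular over $R_{st}=S_{st}[x_r]$, and Theorem \ref{thm:QS}(3) gives a matrix in $\EL_m(R_{st})$ sending $H$ to $e_1$. Write it as $\alpha\beta$ by Lemma \ref{lem:split} with $v=0$. The column $F:=\beta H=\alpha^{-1}e_1$ has entries in $R_t\cap R_s=R$. It generates $IR_t$ over $R_t$ and $R_s=IR_s$ over $R_s$, so $F\in\cF$. Finally, the entries of $F-H$ lie in $sIR_t\cap R$. This is contained in $I^2$, because $t$ is a unit modulo $I^2$.
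\end{proof}

\subsection{Zero-dimensional ideals}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
The case $m>n$ is contained in Theorem \ref{thm:main}. Let $m=n\ge3$. The ideal $\mathfrak{f}$ is the Fitting ideal $\mathrm{Fitt}_{n-1}(I)$, so it can be computed from the syzygies of any $F\in\cF$. The Koszul syzygies show that $I\subset\mathfrak{f}$. If $AG=A'G$, then $A\equiv A'\bmod\mathfrak{f}$, so $\Delta$ is well defined. If $F=AG$ and $G=BF$, then $BA\equiv E_n\bmod\mathfrak{f}$, so $\Delta(F)$ is a unit. Also $\Delta(CF)=\det C\cdot\Delta(F)$ whenever $F,CF\in\cF$. In particular, $\Delta$ is constant on $\EL_n(R)$-orbits.

\smallskip
\textit{Surjectivity.} Since $R/I$ is Artinian, any unit of $R/\mathfrak{f}$ is represented by some $u\in R$ that is a unit modulo $I$. By Proposition \ref{prop:surjective}, some $F\in\cF$ is congruent to $(ug_1,g_2,\ldots,g_n)^T$ modulo $I^2$. Then $F=AG$ with $A\equiv\diag(u,1,\ldots,1)\bmod I$, so $\Delta(F)=u$.

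\smallskip
\textit{Injectivity.} Suppose that $\Delta(F)=\Delta(F')$, and write $F'=CF$. Then $\det C\equiv1\bmod\mathfrak{f}$. The ring $R/I$ is a finite product of local rings $L$. By Proposition \ref{prop:injective}, it suffices to show for each $L$ that the images of $F$ and $F'$ in $\Gen_n(L\otimes_RI)$ lie in one $\EL_n(L)$-orbit.

If $\mathfrak{f}L=L$, then some syzygy has an entry that is a unit in $L$, so $L\otimes_RI$ is generated by $n-1$ elements. As $\sr(L)=1$, Lemma \ref{lem:module} applies.

Otherwise $\mathfrak{f}L$ lies in the maximal ideal of $L$. For a syzygy $w=(w_1,\ldots,w_n)$ of $F$, written as a row, and $c\in L$, the matrix $E_n+c\,e_iw$ fixes the image of $F$ and has determinant $1+cw_i$. Every element of $1+\mathfrak{f}L$ is a product of such determinants, by repeated use of
\[ 1+z+z'=(1+z)\bigl(1+(1+z)^{-1}z'\bigr). \]
Hence some $W\in\GL_n(L)$ with $\det W=\det C$ fixes the image of $F$. The matrix $CW^{-1}\in\SL_n(L)=\EL_n(L)$ sends the image of $F$ to that of $F'$.

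\smallskip
\textit{The set $\cF_0$.} By Theorem \ref{thm:QS}(2), $\cF_0$ is the union of the $\EL_n(R)$-orbits of $\diag(c,1,\ldots,1)G$ for $c\in K^\times$. Thus
\[ \cF_0=\{F\in\cF\mid\Delta(F)\in K\cdot1\}. \]
Choose a $K$-linear map $\ell:R\to R^{1\times n}$ with $\ell(f)G=f$ for all $f\in I$. Then $\Delta(F)$ is the class of the determinant of the matrix with rows $\ell(f_1),\ldots,\ell(f_n)$. This formula defines a polynomial map from each $R_{\le D}^n$ to the finite-dimensional space $R/\mathfrak{f}$. The preimage of the subspace $K\cdot1$ is closed, so $\cF_0$ is closed in $\cF$. It is therefore dense exactly when it equals $\cF$, that is, when $K^\times\to(R/\mathfrak{f})^\times$ is surjective.
\end{proof}

\section{Limits of equality and density}\label{sec:limits}

\subsection{Sharpness of the bounds}

The examples below adapt the classical use of spheres to construct stably free modules that are not free. We write $\mathbb{S}^k$ for the $k$-sphere. Recall that the syzygies of a regular sequence have entries in the ideal that it generates.

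\begin{proposition}\label{prop:sharp}
Let $K\subset\mathbb{R}$, $n\ge2$, $d\ge0$, and $m=n+d$. In $R=K[y_0,\ldots,y_d,z_1,\ldots,z_{n-1}]$, put $q=\sum_iy_i^2-1$ and
\[ G=(z_1,\ldots,z_{n-1},q)^T,\qquad F=(z_1y_0,\ldots,z_1y_d,z_2,\ldots,z_{n-1},q)^T. \]
Then $\dim R/I=d$ and $F\in\cF\setminus\cF_0$.
\end{proposition}

\begin{proof}
The dimension is clear, and the identity $z_1=\sum_iy_i(z_1y_i)-z_1q$ shows that $F\in\cF$. We have $F=AG$ with
\[ A=\begin{pmatrix}y&0\\0&E_{n-1}\end{pmatrix},\qquad y=(y_0,\ldots,y_d)^T. \]
The real zero set of $I$ is $\mathbb{S}^d$, and $A$ maps it to the space $\mathcal{V}$ of real $m\times n$ matrices of rank $n$.

Suppose that $F=UG^+$ with $U\in\GL_m(R)$. Since $G$ is a regular sequence, the first $n$ columns of $U$ agree with $A$ modulo $I$. They extend $A:\mathbb{S}^d\to\mathcal{V}$ to all of $\mathbb{R}^r$, so this map is null-homotopic. For $d=0$ this is impossible, as $\det A=y_0$ takes both signs. For $d\ge1$, the space $\mathcal{V}$ deformation retracts onto the Stiefel manifold of $n$-frames in $\mathbb{R}^{n+d}$. The group $\pi_d$ of this manifold is $\mathbb{Z}$ or $\mathbb{Z}/2$, and is generated by the map that fixes $n-1$ vectors of the frame and lets the remaining one vary \cite[\S25.6]{Ste51}. That map is $A$, a contradiction.
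\end{proof}

\begin{remark}
The bound $d+3$ in Theorem \ref{thm:classification} cannot be replaced by $d+2$. Let $K\subset\mathbb{R}$ and $I=\langle z,q\rangle\subset K[y_0,y_1,z]$ with $q=y_0^2+y_1^2-1$, so that $d=1$. Consider
\[ F=\begin{pmatrix}z\\0\\q\end{pmatrix},\qquad F'=\begin{pmatrix}z(y_0^2-y_1^2)\\2zy_0y_1\\q\end{pmatrix},\qquad \rho=\begin{pmatrix}y_0&-y_1\\y_1&y_0\end{pmatrix}. \]
Then $F'=\diag(\rho^2,1)F$, and $F'$ generates $I$ because $\det\rho=1+q$. Over $R/I$, the matrix $\rho^2$ is the commutator of $\rho$ and $\diag(1,-1)$. Hence $\diag(\rho^2,1)\in\EL_3(R/I)$ by Theorem \ref{thm:stable}(3).

Suppose that $F'=UF$ with $U\in\GL_3(R)$. Setting $z=0$ gives $U|_{z=0}\,e_3=e_3$, so the upper left $2\times2$ block of $U|_{z=0}$ is invertible. Its first column is a map $\mathbb{R}^2\to\mathbb{R}^2\setminus\{0\}$. Since $z,q$ is a regular sequence, this map equals $(y_0^2-y_1^2,2y_0y_1)$ on the unit circle, where it has winding number $2$. This is a contradiction.
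\end{remark}

\subsection{Failure of density}

To disprove density we need a closed set that contains $\cF_0$. Let $\mathcal{N}$ be the set of $H\in\mathbb{C}[x_1,\ldots,x_r]^m$ with the following property: for every continuous map $\phi:\mathbb{S}^{2m}\to\mathbb{C}^r\setminus H^{-1}(0)$, the map $H\circ\phi:\mathbb{S}^{2m}\to\mathbb{C}^m\setminus\{0\}$ is null-homotopic.

\begin{lemma}\label{lem:closed}
Let $K\subset\mathbb{C}$ and $m>n$. Then $\mathcal{N}\cap R^m$ is closed in $R^m$ and contains $\cF_0$.
\end{lemma}

\begin{proof}
Let $H=UG^+\in\cF_0$ and let $\phi$ be as above. The maps $U(\epsilon\phi)\,G^+(\phi)$, for $0\le\epsilon\le1$, have no zeros. They deform $H\circ\phi$ to a map with values in a hyperplane, since $m>n$. Such a map contracts along straight lines to a point outside the hyperplane. Thus $H\in\mathcal{N}$.

Let $\mathcal{N}_D$ be the part of $\mathcal{N}$ of degree at most $D$. It is closed in the Euclidean topology: by compactness of the sphere, a map $\phi$ showing that $H\notin\mathcal{N}$ shows the same for all nearby $H$. Let $Z$ be an irreducible component of the Zariski closure of $\mathcal{N}_D$, and consider the projection
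\[ \{(H,x)\in Z\times\mathbb{C}^r\mid H(x)\ne0\}\longrightarrow Z. \]
By \cite[Corollaire 5.1]{Ver76}, a morphism of complex algebraic varieties is a locally trivial topological fibration over a dense Zariski open subset of the target. Let $Z_0\subset Z$ be such a subset. It is path connected and meets $\mathcal{N}_D$. Over a path $H_\epsilon$ in $Z_0$ the fibration is trivial. Hence any map $\phi$ into the fiber over one end point extends to a family $\phi_\epsilon$, and $H_\epsilon\circ\phi_\epsilon$ is a homotopy in $\mathbb{C}^m\setminus\{0\}$. It follows that $Z_0\subset\mathcal{N}_D$. As $Z_0$ is dense in $Z$ for the Euclidean topology, $Z\subset\mathcal{N}_D$.

Therefore $\mathcal{N}_D$ is Zariski closed. Expanding the coefficients of its equations in a $K$-basis of $\mathbb{C}$, we obtain equations over $K$ for $\mathcal{N}\cap R_{\le D}^m$.
\end{proof}

\begin{proposition}\label{prop:notdense}
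Let $K\subset\mathbb{C}$ and $m>n\ge2$, and assume that $k:=m-n+1$ is odd. In $R=K[y_1,\ldots,y_k,w_1,\ldots,w_k,z_1,\ldots,z_{n-1}]$, put $q=\sum_jy_jw_j-1$ and
\[ G=(z_1,\ldots,z_{n-1},q)^T,\qquad F=(z_1y_1,\ldots,z_1y_k,z_2,\ldots,z_{n-1},q)^T. \]
Then $d=2k-1$, and $F$ is an element of $\cF$ outside the closure of $\cF_0$.
\end{proposition}

\begin{proof}
The dimension is clear, and $z_1=\sum_jw_j(z_1y_j)-z_1q$ shows that $F\in\cF$. By Lemma \ref{lem:closed}, it suffices to prove $F\notin\mathcal{N}$. Write $z'=(z_2,\ldots,z_{n-1})$ and
\[ \mathbb{S}^{2m}=\{(y,z,\tau)\in\mathbb{C}^k\times\mathbb{C}^{n-1}\times\mathbb{R}\mid |y|^2+|z|^2+\tau^2=2\}. \]
Define $\phi(y,z,\tau)=(y,w,z)$ with $w=(1+i\tau)\bar y$, where the bar is complex conjugation. We compare the two maps
\begin{align*}
F\circ\phi&=\bigl(z_1y,\ z',\ |y|^2-1+i\tau|y|^2\bigr),\\
\Phi&:=\bigl(z_1y,\ z',\ \tfrac12(|y|^2-|z_1|^2)+i\tau\bigr).
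\end{align*}
We claim that $(1-\epsilon)F\circ\phi+\epsilon\Phi$ has no zero on $\mathbb{S}^{2m}$ for $0\le\epsilon\le1$. At a zero we would have $z_1y=0$, $z'=0$, and $\tau((1-\epsilon)|y|^2+\epsilon)=0$. If $\epsilon=0$ and $y=0$, the last coordinate is $-1$; so $\tau=0$. Then $|y|^2+|z_1|^2=2$, and the last coordinate equals $|y|^2-1$. Its vanishing forces $|y|=|z_1|=1$, which contradicts $z_1y=0$. Thus $\phi$ avoids $F^{-1}(0)$, and $F\circ\phi$ is homotopic to $\Phi$.

The map $\Phi$ leaves the $2n-3$ real coordinates $(z',\tau)$ unchanged, and is homogeneous in the others. Up to homotopy, it is therefore the $(2n-3)$-fold suspension of
\[ \mathbb{S}^{2k+1}\to\mathbb{S}^{2k},\qquad(z_1,y)\mapsto\bigl(z_1y,\tfrac12(|y|^2-|z_1|^2)\bigr). \]
This is the Hopf construction on scalar multiplication $\mathbb{S}^1\times\mathbb{S}^{2k-1}\to\mathbb{S}^{2k-1}$. In other words, it is the image of the loop of complex scalar matrices under the $J$-homomorphism
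\[ \pi_1(\mathrm{SO}(2k))\to\pi_{2k+1}(\mathbb{S}^{2k}). \]
For $k\ge2$, this homomorphism is an isomorphism of groups of order two \cite{Whi42}. The loop is $k$ times the generator, so it is non-trivial because $k$ is odd. By the Freudenthal suspension theorem, the suspensions of its image are non-trivial as well. Hence $F\notin\mathcal{N}$.
\end{proof}

For $n=2$ and even $m\ge4$, this example satisfies all the hypotheses of the main theorem of \cite{KMV25} over $\mathbb{Q}$ except the heuristic. We finish by showing that the heuristic confines that theorem to constant matrices.

\begin{proposition}\label{prop:heuristic}
Let $K$ and $G$ be arbitrary and $m\ge2n$. Then $\mathcal{X}_{\le D}$ is reducible for every $D\ge1$. For $D=0$, we have $\tilde{\cF}_{\le0}\subset\cF_0$.
\end{proposition}

\begin{proof}
Let $D\ge1$, and denote by $C^{\mathrm{top}}$ the homogeneous part of degree $D$ of a matrix $C$. The conditions $\det A_1^{\mathrm{top}}\ne0$ and $\det B_1^{\mathrm{top}}\ne0$ define two open subsets of $\mathcal{X}_{\le D}$. They are disjoint, since at a common point $B_1A_1$ would have an entry of degree $2D>D$. Now put
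\[ B=(E_n\mid E_n\mid O),\qquad A=\bigl(x_1^DE_n\mid(1-x_1^D)E_n\mid O\bigr)^T, \]
so that $BA=E_n$. The pair $(B,A)$ lies in the first open set and $(A^T,B^T)$ lies in the second. Hence $\mathcal{X}_{\le D}$ is reducible.

If $F\in\tilde{\cF}_{\le0}$, then the entries of $F$ and those of $G^+$ span the same $K$-vector space. Thus $F\in\GL_m(K)G^+\subset\cF_0$.
\end{proof}

\end{document}
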